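# A SHORT PROOF OF NOVAK'S LOWER BOUND FOR TAIL INDEX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Novak bounds from below the weighted mean squared error of any estimator of the tail index, or of its reciprocal, over distributions whose tail is Pareto up to a remainder of a given order. We derive it from the triangle inequality and the probability that the sample misses an interval. The argument gives a larger constant, applies to the mean absolute error, and removes one of the two conditions on the sample size. It uses the fact that the theorem requires the remainder constant to be finite, but not bounded as the sample size grows. With a different choice of parameters and one integral, we also obtain Novak's inequalities with a bounded remainder constant.

**Key words.** tail index, minimax lower bound, two-point method

## 1. Introduction

A positive random variable $X$ has a Pareto-type tail with *tail index* $\alpha>0$ and *tail constant* $C>0$ if $\mathbf P(X\ge x)\sim Cx^{-\alpha}$ as $x\to\infty$. We are concerned with how accurately $\alpha$ can be estimated from $n$ independent observations when the relative error of this approximation is $O(x^{-b\alpha})$, where $b>0$ is given.

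Hall and Welsh [5] showed, under such a condition on the density, that the rate $n^{-b/(1+2b)}$ cannot be improved uniformly. They compared a Pareto law with a law whose index changes beyond a threshold, and estimated the $\chi^2$-divergence between the two. Drees [4] obtained asymptotic minimax risk bounds from the convergence of local experiments to a white noise model.

Novak [7, Theorem 1] proved a nonasymptotic lower bound for the mean squared error with explicit constants. That theorem is the subject of this note. Its proof takes a piecewise Pareto alternative and has five steps:

- a general risk inequality in terms of the Hellinger distance;
- a maximization of the remainder term;
- an estimate of the Hellinger distance;
- an optimization over the size of the perturbation;
- a passage from absolute to weighted relative errors, made separately for $\alpha$ and $1/\alpha$.

The companion paper [8] treats deviation probabilities and mean absolute errors, again through the Hellinger distance. Carpentier and Kim [3] and Boucheron and Thomas [2] use families of piecewise Pareto laws, with Fano's and Birgé's lemmas respectively, to treat unknown $b$.

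We keep the form of Novak's alternative but choose its threshold independently of its index. The threshold can then be placed where the sample is unlikely to reach it. None of the five steps is needed, and no divergence has to be computed. The comparison of two hypotheses is classical (see Le Cam [6]). The idea of altering a distribution on a set that the sample misses goes back to Bahadur and Savage [1]; see Pötscher [9] for risk bounds in other ill-posed problems.

Section 2 states the theorem of [7] and a stronger form of it (Theorem 1). The proof in [7] also bounds the remainder constant, although the statement does not mention this. Theorem 2 supplies such a bound; it is not used in proving Theorem 1. Section 3 contains the proofs.

## 2. Lower bounds

As in [5] and [7], we pass to $Y=1/X$, which moves the tail to the origin. Fix $b>0$. Let $\mathcal F(b)$ consist of the distribution functions (d.f.'s) $F$ on $(0,\infty)$ such that $F(y)\sim c_Fy^{\alpha_F}$ as $y\downarrow0$ for some $\alpha_F,c_F>0$, and

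$$A(F):=\sup_{0<y<K^*(F)}\bigl|c_F^{-1}y^{-\alpha_F}F(y)-1\bigr|\,y^{-b\alpha_F}<\infty .$$

Here $K^*(F)$ is the right end-point of $F$. We call $A(F)$ the *remainder constant*.

For a pair $F_0,F_1\in\mathcal F(b)$ write

$$r=\frac b{1+2b},\qquad \alpha_i=\alpha_{F_i},\qquad c_i=c_{F_i},\qquad w_i=\alpha_i^{r/b}c_i^{\,r}.$$

Let $\mathbf P_i$ and $\mathbf E_i$ refer to an independent sample $Y_1,\dots,Y_n$ from $F_i$. The quantity to be estimated is either $\theta_i=\alpha_i$ $(i=0,1)$ or $\theta_i=1/\alpha_i$ $(i=0,1)$. An estimator $\widehat\theta_n$ is any real measurable function of the sample, and its relative error is

$$L_i=|\widehat\theta_n/\theta_i-1| .$$

In this notation, Theorem 1 of [7] reads as follows. If $\alpha,c>0$ and

$$n>4\max\{\alpha^2c^{-2\alpha b},\ c^\alpha\alpha^{-1/b}\},\tag{1}$$

then there are $F_0,F_1\in\mathcal F(b)$ with $\alpha_0=\alpha$ and $c_0=c^{-\alpha}$ such that, for both choices of $\theta$ and every estimator,

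$$\max_{i=0,1}w_i\,(\mathbf E_iL_i^2)^{1/2}\ \ge\ \frac{t_n}2\Bigl(\frac{8r}{ne}\Bigr)^r,\tag{2}$$

where

$$t_n=\Bigl(1-(4/n)^r\alpha^{-r/b}\max_{i=0,1}(c^{r\alpha_i}\vee1)\Bigr)e^{-1/(4n)} .$$

The two choices of $\theta$ give inequalities (12) and (13) of [7]. There, as here, $F_1$ depends on $n$ but not on the estimator.

**Theorem 1.** *Let $\alpha,c>0$ and $n>4c^\alpha\alpha^{-1/b}$. There are $F_0,F_1\in\mathcal F(b)$ with $\alpha_0=\alpha$ and $c_0=c^{-\alpha}$ such that, for both choices of $\theta$ and every estimator,*

$$\max_{i=0,1}w_i\,\mathbf E_iL_i\ \ge\ \frac12\Bigl(\frac4n\Bigr)^r.\tag{3}$$

We have $(\mathbf E_iL_i^2)^{1/2}\ge\mathbf E_iL_i$, $8r<4$ and $t_n<1$. Hence (3) implies (2) on the whole range (1).

The remainder constant of the alternative used for Theorem 1 is unbounded as $n$ grows (see Remark 1). The next result gives (2) with a bounded one. Put

$$\varepsilon=(4/n)^r\alpha^{-r/b}c^{\alpha r},\tag{4}$$

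so that the condition $n>4c^\alpha\alpha^{-1/b}$ means $\varepsilon<1$.

**Theorem 2.** *Let $\alpha,c>0$ and assume (1). There are $F_0,F_1\in\mathcal F(b)$ with $\alpha_0=\alpha$, $c_0=c^{-\alpha}$, $A(F_0)=0$ and*

$$A(F_1)\le\frac{\max\{e^{1/(e\alpha)},\ \alpha\varepsilon/e\}}{b\alpha}\tag{5}$$

*such that, for both choices of $\theta$ and every estimator,*

$$\max_{i=0,1}w_i\,(\mathbf E_iL_i^2)^{1/2}\ \ge\ \frac{(1-\varepsilon)e^{-1/(4n)}}2\Bigl(\frac4{ne}\Bigr)^r.\tag{6}$$

Since $t_n\le(1-\varepsilon)e^{-1/(4n)}$, inequality (6) also implies (2). The right-hand side of (5) is bounded in $n$. For $n\ge4\alpha^2c^\alpha$ we have $\alpha\varepsilon\le1$, and it equals the constant $e^{1/(e\alpha)}/(b\alpha)$ found in the proof in [7]. Remark 2 explains why the second term appears.

## 3. Proofs

Put $\lambda_i=\theta_i/(\theta_0+\theta_1)$, so that $\lambda_0+\lambda_1=1$. Dividing the triangle inequality $|\widehat\theta_n-\theta_0|+|\widehat\theta_n-\theta_1|\ge|\theta_1-\theta_0|$ by $\theta_0+\theta_1$ gives

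$$\lambda_0L_0+\lambda_1L_1\ \ge\ \frac{|\theta_1-\theta_0|}{\theta_0+\theta_1}=\frac{|\alpha_1-\alpha_0|}{\alpha_0+\alpha_1}=:\delta .\tag{7}$$

The equality holds for both choices of $\theta$, so they can be treated together.

**Proof of Theorem 1.** For $\gamma>0$ and $0<h<c$ with $h\le1$, define

$$F_0(y)=(y/c)^\alpha,\qquad F_1(y)=F_0(y)\min\{1,y/h\}^\gamma\qquad(0<y\le c).\tag{8}$$

Both d.f.'s are exact powers on $(0,h]$, with

$$\alpha_0=\alpha,\qquad c_0=c^{-\alpha},\qquad \alpha_1=\alpha+\gamma,\qquad c_1=c_0h^{-\gamma}.$$

They belong to $\mathcal F(b)$, because the function whose supremum defines $A(F_i)$ vanishes on $(0,h]$ and is continuous on $[h,c]$. As $h\le1$, we have $c_1\ge c_0$. Therefore, by (4),

$$w_1\ge w_0=(4/n)^r/\varepsilon.\tag{9}$$

Let $p=(h/c)^\alpha$ and $B=\{\min_jY_j>h\}$. Since $F_0=F_1$ on $[h,c]$, the measures $\mathbf P_0$ and $\mathbf P_1$ coincide on $B$, and $B$ has probability $(1-p)^n$. By (7),

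$$\max_i\mathbf E_iL_i\ \ge\ \lambda_0\mathbf E_0L_0+\lambda_1\mathbf E_1L_1\ \ge\ \mathbf E_0\bigl[(\lambda_0L_0+\lambda_1L_1)\mathbf 1_B\bigr]\ \ge\ \delta(1-p)^n.\tag{10}$$

Take $\gamma=2\alpha\varepsilon/(1-\varepsilon)$, which makes $\delta=\varepsilon$, and take $h$ so small that $(1-p)^n\ge1/2$. Then (9) and (10) give (3). ∎

*Remark 1.* For large $n$ one may take $p=1/(2n)$. Then $\alpha_1-\alpha_0=O(n^{-r})$ and $c_1\to c_0$, as in [7]. However, $A(F_1)\to\infty$, as one sees by taking $y=2h$ in its definition.

Moreover, letting $h\to0$ and then $\gamma\to\infty$ in (10) shows that, for each $n$, the supremum over $\mathcal F(b)$ of the mean relative error of any estimator is at least $1$. So the rate $n^{-r}$ cannot be attained uniformly on all of $\mathcal F(b)$. This is the reason for recording Theorem 2 as well.

**Proof of Theorem 2.** We use the pair (8) with

$$\gamma=\alpha\varepsilon=(4\alpha^2c^\alpha/n)^r,\qquad h^\alpha=\min\{1,\ 2r\gamma^{1/b}\}.$$

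Condition (1) says that $\gamma^{1/b}<c^\alpha$ and $\varepsilon<1$; in particular, $h<c$. Now $\delta=\varepsilon/(2+\varepsilon)$. Since $2+1/b=1/r$,

$$p\varepsilon^2\le\frac{2r\gamma^{1/r}}{\alpha^2c^\alpha}=\frac{8r}n .$$

The densities $f_i$ of $F_i$ agree on $(h,c)$ and equal $p\alpha_iy^{\alpha_i-1}h^{-\alpha_i}$ on $(0,h)$. Hence $\rho=\int\sqrt{f_0f_1}$ satisfies

$$1-\rho=p\Bigl(1-\frac{2\sqrt{\alpha_0\alpha_1}}{\alpha_0+\alpha_1}\Bigr)=p\,\frac{(\sqrt{1+\varepsilon}-1)^2}{2+\varepsilon}\le\frac{p\varepsilon^2}8\le\frac rn .$$

Integrate (7) against $g=\prod_{j\le n}\sqrt{f_0(y_j)f_1(y_j)}$; this is the device used to prove Lemma 1 of [7]. We have $\int g=\rho^n$, and $\int L_ig\le(\mathbf E_iL_i^2)^{1/2}$ by the Cauchy–Schwarz inequality. Thus

$$\max_i(\mathbf E_iL_i^2)^{1/2}\ \ge\ \frac{\varepsilon}{2+\varepsilon}\Bigl(1-\frac rn\Bigr)^n\ \ge\ \frac{\varepsilon(1-\varepsilon)}2\,e^{-r-1/(4n)},$$

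where we used $r<1/2$ and $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$. Together with (9), this is (6).

It remains to check (5); clearly $A(F_0)=0$. For $h<y<c$, the inequalities $1-e^{-x}\le x$ and $\log z\le z/e$ give

$$\bigl|c_1^{-1}y^{-\alpha_1}F_1(y)-1\bigr|=1-(h/y)^\gamma\le\gamma\log\frac yh\le\frac{\gamma\,(y/h)^{b\alpha_1}}{eb\alpha_1}.$$

So $A(F_1)\le\gamma h^{-b\alpha_1}/(eb\alpha)$, which settles the case $h=1$. If $h<1$, then $h^{-b\alpha}=(1+\frac1{2b})^b/\gamma\le\sqrt e/\gamma$, and

$$\gamma h^{-b\alpha_1}\le\gamma\,(\sqrt e/\gamma)^{1+\varepsilon}\le e\,\gamma^{-\gamma/\alpha}\le e\cdot e^{1/(e\alpha)}.$$

This proves (5). ∎

*Remark 2.* The restriction $h\le1$ yields (9) and is the source of the second term in (5). It is absent from [7], but some control of the factor $h^{-\gamma}$ in $c_1$ is needed.

To see this, take $b=1$, $x=2(3n+1)^{-1/3}$, $\alpha=10^{3/x}$ and $c^\alpha=\alpha$. Condition (1) becomes $n>4$, and the pair chosen in [7] is (8) with $\gamma=h^\alpha=\alpha x$. As $n\to\infty$, we have $t_n\to1$ and $w_1=(1+x)^{1/3}(\alpha x)^{-x/3}\to1/10$. For the constant estimator $\widehat\theta_n\equiv\alpha$ of the tail index, the left-hand side of (2) is asymptotic to $x/10$. The right-hand side is asymptotic to $e^{-1/3}x/2$, which is larger.

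That particular pair therefore fails in an extreme part of the range (1). The statement of the theorem of [7] is unaffected, since Theorems 1 and 2 each prove it on the whole range.

## References

[1] R. R. Bahadur and L. J. Savage, *The nonexistence of certain statistical procedures in nonparametric problems*, Ann. Math. Statist., 27 (1956), pp. 1115–1122.

[2] S. Boucheron and M. Thomas, *Tail index estimation, concentration and adaptivity*, Electron. J. Stat., 9 (2015), pp. 2751–2792; arXiv:1503.05077.

[3] A. Carpentier and A. K. H. Kim, *Adaptive and minimax optimal estimation of the tail coefficient*, Statist. Sinica, 25 (2015), pp. 1133–1144; arXiv:1309.2585.

[4] H. Drees, *Minimax risk bounds in extreme value theory*, Ann. Statist., 29 (2001), pp. 266–294.

[5] P. Hall and A. H. Welsh, *Best attainable rates of convergence for estimates of parameters of regular variation*, Ann. Statist., 12 (1984), pp. 1079–1084.

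[6] L. Le Cam, *Convergence of estimates under dimensionality restrictions*, Ann. Statist., 1 (1973), pp. 38–53.

[7] S. Y. Novak, *On the accuracy of inference on heavy-tailed distributions*, Theory Probab. Appl., 58 (2013), pp. 509–518.

[8] S. Y. Novak, *Lower bounds to the accuracy of inference on heavy tails*, Bernoulli, 20 (2014), pp. 979–989; arXiv:1403.3278.

[9] B. M. Pötscher, *Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters*, Econometrica, 70 (2002), pp. 1035–1065.
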